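# Quantifying Membership Inference Vulnerability of Updatable Models via Training Error and Model Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Bentley, Gibney, Hoppenworth and Jha use the generalization gap to bound a model's vulnerability to membership inference attacks (MIAs) from below. We determine how far their bound can be raised for a model that is still being trained. Suppose that labels are noisy and that the final model has $m$ bits and training error $\eta\to0$ on $n$ points. If $m=o(n\log(1/\eta))$, then a typical checkpoint of every learner admits an attack with accuracy tending to 1, however small the gap. For $m=cn\log(1/\eta)$ we find the exact limiting vulnerability of the safest accurate learner, for every $c$ and every membership prior. Two further tight bounds, for random labels, cover models of any size.

---

Many deployed models are updated as new data arrives. An update must fit the new points without breaking the old ones, so the learner needs some record of which predictions it may not change. An attacker can read that record by continuing the training on fresh data and seeing which predictions survive.

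A learner could defend itself by also protecting many points that it has never seen. This is costly when labels are noisy. Some future points will contradict the protected predictions, and each must be fitted by a very precise correction. We show that a correction costs about $\log(1/\eta)$ bits, and that this cost determines how well membership can be hidden.

### Related Work

Yeom et al. (2018) derived an attack from the generalization gap. Bentley et al. (2020) extended it to all priors and to partitions of the data. Stronger guarantees are known in particular settings, including overparameterized least squares (Tan et al. 2022), overfitted regression with continuous labels (Aubinais et al. 2023), and specially constructed convex problems (Attias et al. 2024). Jagielski et al. (2023) and Michel et al. (2026) attack sequences of updated models, with analyses for mechanisms such as averaging and gradient descent. Our lower bounds hold for every update rule. The threat of an exposed internal state goes back to pan-privacy (Dwork et al. 2010).

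The closest arguments concern space complexity. A data structure that retrieves values without storing keys needs extra space if it supports insertions (Mortensen et al. 2005; Kuszmaul et al. 2024). Chen et al. (2022) prove memory bounds for continual learning by showing that either an early state carries information about its data or a later state is large. Our first lower bound uses the same dichotomy. To our knowledge, its consequences for attack accuracy and the tight trade-offs below are new.

We also borrow shadow models from Shokri et al. (2017), and a telescoping information bound of the kind used for data streams (Braverman et al. 2020). Maini et al. (2022) study empirically which examples survive training on a second sample. Two of our constructions adapt retrieval data structures (Chazelle et al. 2004; Demaine et al. 2006; Dietzfelbinger and Pagh 2008).

### Results

Let $q$ be the prior probability of membership. Let $\Psi(c)$ be the highest accuracy of a classifier that may abstain and gives a wrong label with probability at most $c$. Our main result, Theorem 3, concerns learners that train in many rounds, have size $cn\log(1/\eta)$, and approach the optimal testing accuracy. Against the safest of them, the best attack on a random checkpoint has limiting accuracy exactly

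$$1-\min\{q,1-q\}\;\Psi\!\left(c\cdot\max\Big\{1,\frac{1-q}{q}\Big\}\right).$$

For $q\ge1/2$, this equals the bound of Bentley et al. once $c$ reaches the Bayes error, and on noisy tasks it rises to 1 as $c\to0$. Updating is what causes the increase: a learner that sees all its data at once meets their bound with $c\to0$ (Proposition 1).

For random labels we prove two more results.

- Training error plus excess vulnerability over their bound is $\Omega(n/m)$, and this is tight (Theorem 4).
- If the attacker sees every checkpoint, we find the exact least vulnerability for every prior and every number of rounds, with no limit on size (Theorem 5).

## Background

### Attack Setting

A data point $z=(x,y)$ is drawn from a distribution $P$ on $X\times Y$. The label set $Y$ is finite, the law of $x$ has no atoms, and all spaces are standard Borel. Let $f(x)$ be a most likely label. Write $\nu(x)=\Pr(y\ne f(x)\mid x)$, so that $\bar\nu=\mathbb E\,\nu(x)$ is the Bayes error. We write $\log$ for the base-2 logarithm.

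The training points $z_1,\dots,z_n$ are independent and arrive in batches $S_1,\dots,S_T$ of size $b=n/T$. A *$T$-round learner* computes a checkpoint $W_1$ from $S_1$, and then $W_j$ from $(W_{j-1},S_j)$, using fresh randomness each time. A checkpoint thus contains everything carried forward, including any replay buffer or secret key. The last checkpoint determines the final model $M:X\to Y$. The learner's rules may depend on $P$.

We use two metrics.

- **Training error.** Put $\eta_i=\Pr(M(x_i)\ne y_i)$. The training error is at most $\eta$ if $\frac1n\sum_i\eta_i\le\eta$. We write $\ell=\log(1/\eta)$.
- **Size.** The size is at most $m$ if $M$ is determined by an $m$-bit string $V$, computed from $W_T$, together with a frozen part contained in every checkpoint. The frozen part may be empty, a random seed, or a base model trained on $S_1$. Intermediate checkpoints may be arbitrarily large.

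### Assessment and Previous MIAs

The attacker knows $P$ and the learner's rules, and receives a candidate $z$. With probability $q\in(0,1)$, the candidate is uniform among the points trained on so far. Otherwise it is a fresh draw from $P$. In terms of true and false positive rates, the accuracy of an attack is $q\,\mathrm{TPR}+(1-q)(1-\mathrm{FPR})$, and its error is one minus this.

Let $\mathrm{Acc}_j(q)$ be the best accuracy given $W_j$. For $T\ge2$, let $\mathrm{Acc}(q)$ be its average over $j=1,\dots,T-1$. Let $\mathrm{Acc}_{\rm all}(q)$ be the best accuracy after round $T$ given all the checkpoints.

For a model with training accuracy $p_0$ and testing accuracy $p_1$, the Bayesian Take-the-Typical Attack (BTTA) of Bentley et al. achieves

$$\max\{q,\;1-q,\;qp_0+(1-q)(1-p_1)\}.\tag{1}$$

Our bounds use the function

$$\Psi(c)=\sup\big\{\mathbb E[u(x)(1-\nu(x))]\;:\;u:X\to[0,1],\ \mathbb E[u(x)\nu(x)]\le c\big\}.$$

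It is concave and nondecreasing, and equals $1-\bar\nu$ for $c\ge\bar\nu$. Also $\Psi(0)=\Pr(\nu(x)=0)$, and $\Psi(c)\le\Pr(\nu(x)\le t)+c/t$ for every $t>0$. Hence $\Psi$ is continuous on $[0,\infty)$. For a constant noise rate $\nu>0$, we have $\Psi(c)=(1-\nu)\min\{1,c/\nu\}$.

The constructions use Lyapunov's theorem in the following form (Dvoretzky et al. 1951). Given finitely many finite atomless measures and a measurable $u:X\to[0,1]$, some set $G$ satisfies $\mu(G)=\int u\,d\mu$ for each of the measures $\mu$. In particular, a set can be cut into any given number of parts that are equal under all of them.

## Persistence Attack (PA)

The attack needs only fresh data, the ability to resume training, and predicted labels.

> **Algorithm 1: Persistence Attack**
>
> **Input:** checkpoint $W_j$, candidate $(x,y)$, integer $s\ge2$.
>
> 1. Run rounds $j+1,\dots,T$ from $W_j$ on fresh data, $s$ times independently. Call the resulting shadow models $M^{(1)},\dots,M^{(s)}$.
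> 2. If they all agree at $x$, let $U(x)$ be their common label. Otherwise let $U(x)=\bot$.
> 3. Report "member" if and only if $U(x)=y$.

In Lemmas 1 and 2 and Theorems 1 and 2, we assume $T\ge2$ and take $j$ uniform on $\{1,\dots,T-1\}$. For a fixed input $x$, let $u(x)=\Pr(U(x)\neq\bot)$, where the probability is over $j$, $W_j$ and the shadow models. Put

$$\beta=\frac{1+m/(n-b)}{\log s}+2\eta .$$

**Lemma 1.** *PA has $\mathrm{TPR}\ge1-3\sqrt{s\eta}$.*

*Proof.* Fix $j$ and $i\le jb$. Given $W_j$, the true continuation of training is independent of $z_i$ and has the same law as a shadow continuation. So each shadow model errs on $z_i$ with probability $\eta_i$. By a union bound, the miss rate at checkpoint $j$ is at most

$$\min\{1,s\eta T/j\}\le\sqrt{s\eta T/j}.$$

Since $\sum_{j<T}j^{-1/2}\le2\sqrt{T-1}$, the average is at most $2\sqrt{s\eta T/(T-1)}\le3\sqrt{s\eta}$. ∎

The next lemma shows that a small model cannot protect its predictions on many noisy inputs.

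**Lemma 2.** *$\mathbb E[u(x)\nu(x)]\le\beta$.*

*Proof.* We measure information in nats. For $z_i$ in batch $j+1$, let $I_i=I(z_i;V\mid W_j)$. The points of this batch are independent given $W_j$, so the sum of their $I_i$ is at most

$$I(S_{j+1};V\mid W_j)\le H(V\mid W_j)-H(V\mid W_j,S_{j+1},W_{j+1})=H(V\mid W_j)-H(V\mid W_{j+1}).$$

Summing over $j$ gives

$$\sum_{i>b}I_i\le m\ln2.\tag{2}$$

Now fix $j$. For each fixed $z=(x,y)$, define the following functions of $W_j$:

$$\pi_j(z)=\Pr(M(x)=y\mid W_j),\qquad \rho_j(z)=\sum_{y'\ne y}\pi_j(x,y')^s\le(1-\pi_j(z))^s.$$

Thus $\rho_j(z)$ is the conditional probability that the shadow models unanimously contradict $z$. Consider

$$g(W_j,z,V)=(\ln s)\,\rho_j(z)\,\mathbf 1\{M(x)=y\}.$$

Let $z_i$ belong to batch $j+1$, and let $z$ be fresh. Since $z_i$ is independent of $W_j$, the relative entropy of $(W_j,z_i,V)$ with respect to $(W_j,z,V)$ is $I_i$. The Donsker–Varadhan inequality and $\ln t\le t-1$ give

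$$\mathbb E\,g(W_j,z_i,V)\le I_i+\mathbb E\big[e^{g(W_j,z,V)}-1\big].$$

The left side is at least $(\ln s)(\mathbb E\rho_j(z)-\eta_i)$. The last expectation equals $\mathbb E[\pi_j(s^{\rho_j}-1)]$. By convexity of $\rho\mapsto s^\rho$ on $[0,1]$,

$$\pi_j(s^{\rho_j}-1)\le(s-1)\pi_j\rho_j\le s\pi_je^{-s\pi_j}\le 1/e<\ln2.$$

Therefore $\mathbb E\rho_j(z)\le(I_i+\ln2)/\ln s+\eta_i$. Average over the $n-b\ge n/2$ indices $i>b$ and use (2). This gives $\Pr(U(x)\notin\{y,\bot\})\le\beta$ for a fresh point.

Given $x$, a fresh label is independent of $U(x)$ and differs from any particular label with probability at least $\nu(x)$. The last probability is therefore at least $\mathbb E[u(x)\nu(x)]$. ∎

### Metrics: Lower Bounds from Size and Training Error

**Theorem 1.** *For every learner of size at most $m$ and training error at most $\eta$, PA has $\mathrm{FPR}\le\Psi(\beta)$. Consequently,*

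$$\mathrm{Acc}(q)\ge1-3q\sqrt{s\eta}-(1-q)\Psi(\beta).$$

*Proof.* The false positive rate is at most $\mathbb E[u(x)(1-\nu(x))]$, which is at most $\Psi(\beta)$ by Lemma 2. Now apply Lemma 1. ∎

**Corollary 1.** *Suppose $\nu(x)>0$ almost surely, $\eta\to0$ and $m=o(n\ell)$. Then $\mathrm{Acc}(q)\to1$ for every $q$, with any number $T\ge2$ of rounds.*

*Proof.* Take $s=\lfloor1/(\eta\ell)\rfloor$. Then $s\eta\to0$ and $\log s\sim\ell$. Hence $\beta\to0$ and $\Psi(\beta)\to\Psi(0)=0$. ∎

With $T=2$, the corollary applies to a frozen base model of any size. If an $o(n\ell)$-bit adapter can fit a second batch while retaining the first, then the base model already reveals its members.

### Comparison with One-Round Training

No such result holds for a learner that sees all its data together.

**Proposition 1.** *Let $\eta\to0$ and $\ell=o(n)$. There are one-round learners of size $O(n\log\ell)=o(n\ell)$, training error at most $\eta$ and testing accuracy $1-\bar\nu-o(1)$ such that, for every $q$,*

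$$\mathrm{Acc}_1(q)\le1-\min\{q,1-q\}(1-\bar\nu)+o(1).$$

The proof is in Appendix A. For $q\ge1/2$, this matches (1). With 5% label noise and $q=1/2$, a one-round learner can hold every attacker to a limiting accuracy of 0.525. Against every two-round learner with the same size and accuracies, the limit is 1.

## Expanding the Persistence Attack to an Exact Bound

### Categorical Persistence Attack (CPA)

Following Bentley et al., we improve the attack by treating categories of points separately. Put $\kappa=\min\{1,q/(1-q)\}$, so that $(1-q)\kappa=\min\{q,1-q\}$. On the category

$$C=\{(x,y):y=f(x),\ u(x)>\kappa\},$$

persistence is too common to outweigh the prior. CPA reports "non-member" on $C$ and runs PA elsewhere.

**Theorem 2.** *In the setting of Theorem 1, let $\delta=\Pr(M(x)\ne f(x))$ for a fresh $x$. Then*

$$\mathrm{Acc}(q)\ge1-\min\{q,1-q\}\,\Psi(\beta/\kappa)-3\sqrt{s\eta}-\delta.$$

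*Proof.* A member has law $P$, so CPA misses it with probability at most $3\sqrt{s\eta}+\mathbb E[(1-\nu)\mathbf 1\{u>\kappa\}]$.

A false positive with $y\ne f(x)$ requires $M^{(1)}(x)\ne f(x)$. Hence $\mathrm{FPR}\le\delta+\mathbb E[(1-\nu)u\mathbf 1\{u\le\kappa\}]$.

If $u>\kappa$ anywhere, then $\kappa<1$ and $q=(1-q)\kappa$. The error of CPA is thus at most

$$3\sqrt{s\eta}+\delta+(1-q)\kappa\;\mathbb E\big[(1-\nu)\min\{u/\kappa,1\}\big].$$

By Lemma 2, the function $\min\{u/\kappa,1\}$ is feasible in the definition of $\Psi(\beta/\kappa)$. ∎

### A Learner That Meets the Bound

**Theorem 3.** *Suppose the most likely label is almost surely unique. Fix $q\in(0,1)$ and $c>0$, and put*

$$\Gamma=1-\min\{q,1-q\}\,\Psi(c/\kappa).$$

*Let $n,T\to\infty$ and $\eta\to0$ with $\ell=o(n)$. Call a sequence of learners admissible if, for large $n$, it has size at most $cn\ell$ and training error at most $\eta$, and its testing accuracy tends to $1-\bar\nu$.*

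*(a) Every admissible sequence has $\mathrm{Acc}(q)\ge\Gamma-o(1)$. For $q\ge1/2$, the condition on testing accuracy can be dropped.*

*(b) For every $\varepsilon>0$, some admissible sequence has $\max_j\mathrm{Acc}_j(q)\le\Gamma+\varepsilon$ for large $n$.*

*Proof of (a).* With $s=\lfloor1/(\eta\ell)\rfloor$ we have $s\eta\to0$ and $\beta\le c+o(1)$. For $q\ge1/2$, apply Theorem 1.

For general $q$, let $d(x)>0$ be the difference between the two largest label probabilities at $x$. For every $t>0$, the testing error exceeds $\bar\nu$ by at least $t(\delta-\Pr(d(x)<t))$. So $\delta\to0$, and Theorem 2 applies. ∎

*Proof of (b).* Fix $\gamma\in(0,c/4)$ and put $c'=c-4\gamma$. By Lyapunov's theorem, there is a set $G\subseteq X$ with

$$\mathbb E[\nu\mathbf 1_G]\le c'/\kappa,\qquad a:=\mathbb E[(1-\nu)\mathbf 1_G]\ge\Psi(c'/\kappa)-\gamma.$$

Set

$$n'=n+\lceil\sqrt n\rceil,\qquad B=\lceil n\sqrt\ell\rceil,\qquad Q=\lceil2n'/\eta\rceil,\qquad L=\lceil(c'+3\gamma)n'\rceil.$$

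Cut $G$ into $B$ cells that are equal under both $\nu\,dP$ and $(1-\nu)\,dP$. Cut its complement into $B$ cells of equal probability. Fix a fingerprint map $\varphi:X\to\{1,\dots,Q\}$ with $\varphi(x)$ uniform. The *symbol* of a point is $\sigma(z)=\star$ if $y=f(x)$, and $\sigma(z)=y$ otherwise.

**The learner.** Its state is a table with one entry per cell, together with an unordered list of at most $L$ pairs. In the initial table $\Theta$, each cell of $G$ independently holds $\star$ with probability $\kappa$. All other cells are blank.

The learner first processes $N$ dummy points from $P$, where $N$ is uniform on $\{1,\dots,\lceil\sqrt n\rceil\}$. It then processes the training points one at a time. It keeps no copy of $\Theta$ or $N$. A point $z$ is processed as follows.

- If its cell is blank, write $\sigma(z)$ there.
- If its cell holds a different symbol, add $(\varphi(x),y)$ to the list unless the list is full.

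To predict at $x$, use a listed label with fingerprint $\varphi(x)$ if there is one. Otherwise use the label in the cell of $x$, if it holds a label. Otherwise output $f(x)$.

**Size and testing accuracy.** The state takes

$$O(B)+L\log(eQ|Y|/L)=(c-\gamma+o(1))n\ell$$

bits. At a fresh input, the prediction differs from $f$ with probability at most $n'/B+L/Q=o(1)$.

**Training error.** A training point can be misclassified only if another processed point shares its fingerprint or the list overflows. The first event has probability at most $n'/Q\le\eta/2$.

By Hoeffding's inequality, at most $(\kappa+\gamma)B$ cells start with $\star$, except with probability $e^{-2\gamma^2B}$. Fix such a $\Theta$. A point is sent to the list only in one of two cases.

- Its cell was hit earlier. Given the past, this has probability at most $n'/B\le\gamma$ for large $n$.
- Its cell started with $\star$ and $y\ne f(x)$. This has probability at most $(\kappa+\gamma)\mathbb E[\nu\mathbf 1_G]\le c'+\gamma$.

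By comparison with a binomial variable, overflow then has probability at most $e^{-2\gamma^2n'}$. Since $\ell=o(n)$, both exponentials are eventually below $\eta/4$.

**Vulnerability.** Fix a checkpoint $W=W_j$ and a member $z_i$. Let $W^-$ be the checkpoint obtained by skipping $z_i$. The pair $(\Theta,W^-)$ is independent of $z_i$. Its law is within total variation $1/\sqrt n$ of that of $(\Theta,W)$, because the two runs apply the same rule to $N+jb-1$ and $N+jb$ independent points.

Suppose that $x_i\in G$ and $y_i=f(x_i)$. Except with probability $n'/B$, no other point falls in the cell of $x_i$. In that case $W$ is the state obtained by setting this cell of $\Theta$ to $\star$ and skipping $z_i$. The entries of $\Theta$ are independent, so setting the cell to $\star$ has the same effect on the law as conditioning on an event of probability $\kappa$.

For a fresh $z$, let $E$ be the event that $y=f(x)$ and the cell of $x$ holds $\star$ in $\Theta$. Then $\Pr(E)=\kappa a$. Let $\psi(W,z)$ be the probability that a given attack reports "member". The last two paragraphs show, uniformly in $i$, $j$ and $\psi$, that

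$$\mathbb E[1-\psi(W,z_i)]\ge\kappa^{-1}\,\mathbb E[(1-\psi(W,z))\mathbf 1_E]-o(1).$$

Also $\mathrm{FPR}\ge\mathbb E[\psi(W,z)\mathbf 1_E]$. Since $q/\kappa\ge1-q$, the attack's error is at least

$$(1-q)\Pr(E)-o(1)=\min\{q,1-q\}\,a-o(1).$$

By continuity of $\Psi$, a small enough $\gamma$ proves the claim. ∎

The construction works for every $T$. Letting $c$ decrease slowly shows that learners satisfying the hypotheses of Corollary 1 exist.

| Prior | BTTA bound (1) | $c=0.05$ | $c=0.01$ | $c=0.001$ | $c\to0$ |
|---|---|---|---|---|---|
| $q=0.5$ | 0.525 | 0.525 | 0.905 | 0.9905 | 1 |
| $q=0.1$ | 0.900 | 0.905 | 0.905 | 0.9829 | 1 |

*Table 1: The exact value $\Gamma$ for a constant noise rate of 5%.*

## Beyond Small Models

This section concerns *random labels*: $y$ is uniform on $\{0,1\}$ and independent of $x$. Then $p_1=1/2$, and for $q\le1/3$ the bound (1) is no better than always answering "non-member".

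### Large Models

**Theorem 4.** *Suppose a two-round learner for random labels has size at most $m$, where $m\ge n$, and training error at most $\eta$. If $\mathrm{Acc}_j(1/3)\le2/3+\varepsilon$ for $j=1,2$, then*

$$\eta+\varepsilon\ge\frac{n}{312\,m}.$$

*Conversely, some learner of size $m$ has $\varepsilon=0$ and training error at most $n/(4m)$.*

A one-round learner can achieve $\varepsilon=0$ with training error at most $2^{n-m}$ (Appendix A). The proof of the lower bound repeats and undoes the second round. If the batches are well hidden, undoing a round does not erase them, and the model ends up storing too many labels.

*Proof.* The hypothesis says that every attack on either checkpoint satisfies

$$\mathrm{TPR}\le2\,\mathrm{FPR}+3\varepsilon.\tag{3}$$

Let $\Delta$ be the probability that two independent continuations of $W_1$ disagree at a fresh input. PA with $s=2$ has $\mathrm{TPR}\ge1-4\eta$ and $\mathrm{FPR}=(1-\Delta)/2$. So (3) gives $\Delta\le4\eta+3\varepsilon$.

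Draw $W_1^1$ from the law of $W_1$. For $t=1,\dots,k$, do the following.

1. Train $W_1^t$ on a fresh batch $S^t$, obtaining $W_2^t$ and its model $M^t$.
2. Using fresh randomness, draw $W_1^{t+1}$ from the conditional law of $W_1$ given $W_2=W_2^t$.

By induction, $(W_1^t,S^t,W_2^t)$ has the law of $(W_1,S_2,W_2)$, and $(W_1^{t+1},W_2^t)$ has the law of $(W_1,W_2)$. So $M^t$ and $M^{t+1}$ are distributed as two independent continuations of $W_1^{t+1}$. Consequently, $M^t$ and $M^k$ disagree at a fresh input with probability at most $(k-t)\Delta$.

An attacker holding $W_2$ can treat it as $W_2^t$, simulate the rest of this process, and report "member" when $M^t(x)=y\ne M^k(x)$. This attack has $\mathrm{FPR}\le(k-t)\Delta/2$. By (3), its true positive rate is at most $(k-t)\Delta+3\varepsilon$, and its rate on the second batch is at most twice that.

The later process depends on $S^t$ only through $W_2^t$. So the expected error of $M^k$ on $S^t$ is at most $2\eta+2(k-t)\Delta+6\varepsilon$. Its expected error on all $kb$ points is therefore at most

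$$2\eta+6\varepsilon+(k-1)\Delta\le6k(\eta+\varepsilon).$$

The frozen part never changes and is independent of $S^1,\dots,S^k$. Given that part, $M^k$ is one of at most $2^m$ fixed functions. By Hoeffding's maximal inequality, its expected error on $kb$ random labels is at least $\frac12-\sqrt{m\ln2/(2kb)}$. For $k=\lceil12m/n\rceil\le13m/n$, this exceeds $1/4$. Hence $\eta+\varepsilon\ge1/(24k)\ge n/(312m)$.

For the converse, cut $X$ into $m$ equally likely cells and give each a random label. Let each training point overwrite the label of its cell. Then $\eta_i\le(n-i)/(2m)$, so the training error is at most $n/(4m)$. The table $W$ is always uniform and independent of the inputs. Every attack $\psi$ thus has

$$\mathrm{TPR}\le\mathbb E[\psi(W,x,0)+\psi(W,x,1)]=2\,\mathrm{FPR},$$

which means $\varepsilon=0$. ∎

### Combining Checkpoints

When all checkpoints are visible, even unlimited size does not restore (1) at small priors.

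**Theorem 5.** *For random labels and any $T,b\ge1$, the infimum of $\mathrm{Acc}_{\rm all}(q)$ over $T$-round learners with zero training error equals*

$$\begin{cases}\dfrac{1+q}{2}, & q\ge\dfrac{T}{2T+1},\\[2ex] 1-q+\dfrac{q^2(T-1)}{2\big((1-q)T-q\big)}, & q\le\dfrac{T}{2T+1}.\end{cases}$$

*Allowing training error $\eta<1/4$ lowers the infimum by at most $2\sqrt\eta$.*

For $T=1$ this is exactly (1). For $T\ge2$ it is strictly larger whenever $q<T/(2T+1)$.

*Proof.* **Lower bound.** The first case follows from (1). In the second, put $K=(1-q)/q\ge1+1/T$. The claimed value is then $1-q+q\Lambda$, where

$$\Lambda=\frac{T-1}{2(KT-1)}.$$

Fix $\tau\in(0,1/2)$. For a fixed point, $\pi_j(x,y)=\Pr(M(x)=y\mid W_j)$ is a martingale in $j$ that ends in $\{0,1\}$. Let $\theta(x)$ be the first round in which some label has $\pi_j\ge1-\tau$, and let $\lambda(x)$ be that label. Put $\alpha_j=(T-j)/(KT-1)\in[0,1]$. The attack is as follows.

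- If $y=\lambda(x)$, report "member" with probability $\alpha_{\theta(x)}$.
- Otherwise, report "member" exactly when $M(x)=y$.

For a fresh $x$, let $r_j=\Pr(\theta(x)=j)$. Optional stopping gives $\Pr(M(x)\ne\lambda(x))\le\tau$, so

$$\mathrm{FPR}\le\tau+\tfrac12\sum_jr_j\alpha_j.$$

Call a member $z$ of batch $i$ *good* if $\pi_i(z)\ge1-\tau$ and $M(x)=y$. As in Lemma 1, $\mathbb E[1-\pi_i(z)]$ is the probability that $M$ errs on $z$. By Markov's inequality, a random member is good except with probability $2\eta/\tau$.

A good member of batch $i$ is reported with probability $\alpha_i$ if $\theta(x)\ge i$. If $\theta(x)=j<i$, it is reported with probability $\alpha_j$ or 1, according as $y=\lambda(x)$ or not. These three values define a function of $z$ and $(W_1,\dots,W_{i-1})$ alone. Since $z$ is independent of those checkpoints, the mean of this function is

$$\sum_{j<i}r_j\frac{1+\alpha_j}2+\alpha_i\sum_{j\ge i}r_j.$$

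Averaging over $i$ gives

$$\mathrm{TPR}-K\,\mathrm{FPR}\ge\sum_jr_j\left[\frac{(T-j)(1+\alpha_j)}{2T}+\frac1T\sum_{i\le j}\alpha_i-\frac{K\alpha_j}2\right]-\frac{2\eta}\tau-K\tau.$$

With $d=T-j$, we have $\sum_{i\le j}\alpha_i=\frac{T(T-1)-d(d-1)}{2(KT-1)}$. The bracket therefore equals

$$\Lambda+\frac d{2T}\Big(1+\frac{1-KT}{KT-1}\Big)=\Lambda$$

for every $j$. The accuracy is $1-q+q(\mathrm{TPR}-K\,\mathrm{FPR})$. Taking $\tau=\sqrt\eta$, or $\tau\to0$ if $\eta=0$, proves the lower bound.

**Upper bound.** Let $K=\max\{(1-q)/q,\,1+1/T\}$, $A=(K-1)T\ge1$ and $h_j=1/(A+j)\le1/2$. Cut $X$ into $B$ equally likely cells, all initially blank. Pad each batch with a number of dummy points from $P$ that is uniform on $\{1,\dots,N\}$. Round $j$ proceeds as follows.

- A blank cell containing a point of the padded batch is stamped $(j,y)$, where $y$ is the label of one such point.
- Every other blank cell independently receives each of the stamps $(j,0)$ and $(j,1)$ with probability $h_j$, and otherwise stays blank.
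- A point whose label contradicts its cell's stamp is stored exactly, with its round number, in an unordered list.

The model predicts from the list first and the stamps second, and outputs 0 on blank cells. Its training error is zero, and $W_T$ determines all earlier checkpoints. Below, $o(1)$ refers to letting $B\to\infty$ and then $N\to\infty$. With probability $1-o(1)$, no other processed point shares the candidate's cell.

Let $e_j=\prod_{i\le j}(1-2h_i)$ and $t_j=e_{j-1}h_j$. A cell that receives no points gets a given stamp $(j,y)$ with probability $t_j$, independently of the rest of the state. Fix an attack. Let $\psi_j$ be its probability of reporting a fresh $z$ after the cell of $x$ in $W_T$ is restamped $(j,y)$. Then

$$\mathrm{FPR}\ge\sum_jt_j\psi_j-o(1).$$

Now consider a member $(x,y)$ of batch $i$ that is alone in its cell. The cell receives the stamp $(j,y)$ with probability $t_j$ for $j<i$, and with probability $e_{i-1}$ for $j=i$. In these cases the point is not listed, and the rest of the state is that of a run without it. That run is independent of the point, and by the padding its law is within $1/N$ of that of a full run.

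Averaged over $i$, the stamp $(j,y)$ has probability $((T-j)t_j+e_{j-1})/T=Kt_j$. Thus

$$1-\mathrm{TPR}\ge K\sum_jt_j(1-\psi_j)-o(1).$$

Since $qK\ge1-q$, the attack's error is at least

$$(1-q)\sum_jt_j-o(1)=(1-q)\frac{1-e_T}2-o(1).$$

The product defining $e_T$ telescopes to $\frac{A(A-1)}{KT(KT-1)}$. In the first case of the theorem, $A=1$ and the error bound is $(1-q)/2$. In the second it is $qK(1-e_T)/2=q(1-\Lambda)$. Both match the lower bound. ∎

## Conclusion

For a learner that keeps fitting noisy data, the generalization gap can miss almost all of the membership risk. Theorem 3 gives the unavoidable risk exactly, in terms of the task, the prior, and the ratio $m/(n\log(1/\eta))$.

Our attacks use checkpoints and the training procedure, so they do not contradict the optimality of BTTA for its more limited attacker. Theorems 1–3 are most informative for small models or adapters with very low training error. The number of shadow models they require is exponential in the number of bits per training point. The matching learners are built for a known distribution and are not proposed as practical defenses. We leave open the full trade-off for $q<1/2$ when the learner may give up testing accuracy.

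## Appendix A

**Proof of Proposition 1.** Take a prime $r\in[\ell,2\ell]$. For large $n$, we may regard $Y$ as a proper subset of $\mathbb F_r$. Define the symbol $\sigma(z)$ as in the proof of Theorem 3. By Lyapunov's theorem, there is a map $\xi:X\to\mathbb F_r^{2n}$ such that $\xi(x)$ is uniform and independent of $\sigma(z)$.

Set $v_i=y_i$ if $\sigma(z_i)\ne\star$, and otherwise draw $v_i$ uniformly from $\mathbb F_r\setminus Y$. The learner stores a uniformly random solution $w$ of the equations $\langle w,\xi(x_i)\rangle=v_i$, or $w=0$ if there is none. It predicts $\langle w,\xi(x)\rangle$ if this value lies in $Y$, and $f(x)$ otherwise.

The size is $O(n\log\ell)$. The vectors $\xi(x_i)$ are linearly independent except with probability at most $r^{-n}\le\eta$, which bounds the training error. The law of $w$ is invariant under invertible linear maps, and $\Pr(w=0)\le2r^{-n}$. Hence $w$ is within $o(1)$ of uniform in total variation. At a fresh input, the prediction differs from $f$ with probability at most $|Y|/r+o(1)=o(1)$.

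Let $w^-$ be computed without equation $i$. It is independent of $z_i$ and is also within $o(1)$ of uniform. Condition on the data and the other values $v_{i'}$, and suppose the vectors are linearly independent. Then $\langle w^-,\xi(x_i)\rangle$ is uniform. If $\sigma(z_i)=\star$, then $w$ has the law of $w^-$ conditioned on this value lying outside $Y$, an event of probability $1-|Y|/r$.

So, given that the candidate has symbol $\star$, the attacker's views of a member and a non-member are within $o(1)$ in total variation. This symbol has probability $1-\bar\nu$ in both cases. Every attack therefore has error at least $\min\{q,1-q\}(1-\bar\nu)-o(1)$. ∎

**One round with random labels.** Choose $\xi:X\to\mathbb F_2^m$ with $\xi(x)$ uniform. Select a maximal linearly independent subset of the $\xi(x_i)$ without looking at the labels. Store a uniform solution $w$ of the corresponding equations $\langle w,\xi(x_i)\rangle=y_i$, and predict $\langle w,\xi(x)\rangle$.

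All points are selected except with probability at most $2^{n-m}$. Given the inputs, $w$ is uniform, so $\mathrm{TPR}\le2\,\mathrm{FPR}$ for every attack, as in the proof of Theorem 4. Thus $\varepsilon=0$. ∎
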